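# Sharp Universality Thresholds for Policy Optimization with Linear Model Predictive Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tuning the cost of a model predictive controller (MPC) is a common remedy for an inaccurate model, but convergence of the tuning algorithm does not show that a good policy is within reach. We study this question for linear MPC with box input constraints, soft state constraints, stage-dependent convex quadratic costs and an unrestricted horizon. Let the plant have $n$ states and $m$ inputs, and let the model have $p\ge n$ states. For a fixed model with an invertible state matrix, cost tuning approximates every continuous policy on a compact set if and only if the first predicted state determines both the measured state and the first input. This requires $p\ge n+m$. If the model is tuned too, the exact threshold is $p\ge n+m-1$ for uniform approximation and $p\ge m$ for approximation in mean. We also characterize the unsaturated policies that tuned models of each order approximate uniformly. For $p=n$, they are the limits of an affine map plus a linear image of a gradient field. Finally, if $n>m$, any trajectory of any plant through $T$ distinct states is reproduced exactly by cost tuning, for almost every $n$-state model, with horizon $\lceil T/m\rceil+1$.

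## 1. Introduction

MPC-based policy optimization adjusts the parameters of a predictive controller to improve its closed-loop performance. Zuliani, Balta and Lygeros (2025) apply this idea to an unknown nonlinear plant. They keep an inexact model fixed, tune the cost of a quadratic program (QP), and analyze convergence to a critical point in parameter space. On a quadcopter with a linear model, their controller comes within 1% of one optimized with the true dynamics. This raises a question that convergence theory cannot answer: *how much model error can a quadratic cost make up for?*

The usual justification is the theorem of Gros and Zanon (2020), by which a suitably modified cost makes an MPC with a wrong model optimal. That cost is built from the optimal value functions of the plant and is in general neither quadratic nor convex. Their result for parameterized controllers assumes a parameterization rich enough to contain it, so it does not cover QP-based MPC.

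We determine when QP-based MPC can approximate every continuous policy on a compact set. The controller predicts with $\xi_{k+1}=A\xi_k+Bu_k$, starting from $\xi_0=Ex\in\mathbb R^p$, where $p\ge n$. Its inputs lie in a box, its state constraints are soft, and its horizon and stage-dependent quadratic weights are free. The following conditions are necessary and sufficient (Theorems 1 and 2).

| What is tuned | Uniform approximation | Approximation in mean |
|---|---|---|
| Cost only ($A$ invertible) | $\operatorname{rank}[AE\ \ B]=n+m$ | $\operatorname{rank}[AE\ \ B]=n+m$ |
| Cost and model | $p\ge n+m-1$ | $p\ge m$ |

The accuracy of the model appears in none of these conditions. A fixed model with the same state as the plant is never universal. If its state matrix is invertible and its input matrix has full column rank, appending $m$ constant states makes it universal.

Two further results concern closed-loop performance. There is a two-input polynomial plant that smooth feedback keeps safe, although no MPC in our class with $p=n$ does (Section 7). In contrast, for the problem of Zuliani et al. (2025), which has one initial condition, stage-dependent weights attain the true optimum under a separation condition on the optimal states (Theorem 3).

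Our positive results establish that suitable weights exist. They do not show that a local tuning method finds them. Our negative results also cover time-invariant weights, arbitrary convex terminal costs and hard polyhedral state constraints.

**Related work:** Linear MPC laws are piecewise affine (Bemporad et al., 2002). Conversely, continuous or piecewise affine laws can be recovered from parametric convex programs (Baes et al., 2008; Hempel et al., 2015; Nguyen et al., 2018), and Löfberg (2026) uses such a lifting to prove that stability of linear MPC is undecidable. These constructions encode the target in a nonquadratic cost or in purpose-built constraints and variables. Ours keeps the given inputs and constraints. Zanon and Bemporad (2022) match any stabilizing *linear* law by quadratic weights while constraints are inactive. Drummond et al. (2024) use linear matrix inequalities to seek an MPC cost for a given network, and Li and You (2026) approximate MPC by networks. Stage-dependent quadratic costs with box constraints are the setting of Amos et al. (2018). To our knowledge, the conditions above are new.

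We use several known ideas. A ReLU solves a small QP (Amos and Kolter, 2017). A large convex term in the state can hide a nonconvex coupling (Boldrin and Montrucchio, 1986). The envelope theorem yields reciprocity relations (Samuelson, 1947). Every vector field is a gradient outside a small set (Alberti, 1991). Our thresholds are analogous to minimum-width theorems for neural networks (Park et al., 2021).

**Notation:** We write $s_+=\max\{s,0\}$ componentwise, $M^\dagger$ for the pseudoinverse, $\partial V$ for the convex subdifferential, $D\pi$ for the Jacobian, and $\langle\cdot,\cdot\rangle$ for the Frobenius product. Smooth means $C^\infty$.

**Outline:** Sections 2 and 3 give the tools and the setting. Section 4 constructs policies and Section 5 derives obstructions. Section 6 combines them, and Section 7 gives examples.

## 2. Preliminaries

### 2.1 Perturbations of convex functions

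**Lemma 1.**

(a) Let $q$ be $\mu$-strongly convex on a compact convex set, and let $|q-q'|\le\delta$ there. Then minimizers $u$ of $q$ and $u'$ of $q'$ satisfy $\|u-u'\|\le2\sqrt{\delta/\mu}$.

(b) Let $V$ be finite and convex, let $\nabla W$ be $\beta$-Lipschitz, and let $|V-W|\le\delta$ on the closed unit ball around $y$. Then $\|\lambda-\nabla W(y)\|\le\beta s/2+2\delta/s$ for all $\lambda\in\partial V(y)$ and $s\in(0,1]$.

*Proof.* For (a), use $\frac\mu2\|u'-u\|^2\le q(u')-q(u)\le2\delta$. For (b), every unit vector $d$ satisfies
$$s\lambda^\top d\le V(y+sd)-V(y)\le s\nabla W(y)^\top d+\beta s^2/2+2\delta.\qquad\blacksquare$$

### 2.2 Networks and ridge sums

A *network with $q$ units* is a map $\alpha(x)+\sum_{i=1}^q c_i(a_i^\top x+b_i)_+$, where $\alpha$ is affine and the $c_i$ are vectors. A *ridge sum with $q$ terms* is a function $W=\frac12\sum_{i=1}^q(h_i)_+^2$, where the $h_i$ are scalar affine functions. Ridge sums are convex and have Lipschitz gradients. Part (a) below is classical (Leshno et al., 1993).

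**Lemma 2.** On a compact set:

(a) every continuous map is a uniform limit of networks;

(b) the gradient of every smooth function is a uniform limit of maps $\alpha-\nabla W$, with $\alpha$ affine and $W$ a ridge sum.

*Proof.* By polynomial approximation in $C^0$ and $C^1$, it suffices to treat polynomials. These are sums of functions $P(a^\top y)$ with $P$ univariate. Piecewise affine interpolation of $P$ proves (a). Interpolating $P'$ instead approximates the gradient by a constant plus terms $c\,a\,(a^\top y+b)_+$ with $c\in\mathbb R$. If $c\le0$, such a term equals $-\nabla\frac12(h)_+^2$ with $h=\sqrt{|c|}(a^\top y+b)$. If $c>0$, the identity $s_+=s+(-s)_+$ writes it as an affine map minus $\nabla\frac12(-h)_+^2$. ∎

## 3. Problem Formulation

The plant is $x_{t+1}=f(x_t,u_t)$, with $x_t\in\mathbb R^n$ and $u_t$ in a bounded box $\mathcal U=[\underline u,\overline u]\subset\mathbb R^m$ with nonempty interior. We write $\operatorname{sat}$ for the projection onto $\mathcal U$. Given $x_0$, a cost $C$ and a set $\mathcal X$, the best possible performance is the value of
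$$\min_{u_0,\dots,u_{T-1}\in\mathcal U}\ C(x,u)\quad\text{subject to}\quad x_{t+1}=f(x_t,u_t),\quad x_t\in\mathcal X.\tag{1}$$

A *model of order $p$* is a triple $(A,B,E)$ with $A\in\mathbb R^{p\times p}$, $B\in\mathbb R^{p\times m}$ and $E\in\mathbb R^{p\times n}$ injective. The usual choice is $p=n$ and $E=I$. We assume no relation between the model and $f$. At state $x$, the controller solves
$$
\begin{aligned}
\min_{u_0,\dots,u_{N-1}\in\mathcal U}\quad&\sum_{k=0}^{N-1}\ell_k(\xi_k,u_k)+\ell_N(\xi_N)+\sum_{k=1}^N\sigma_k(\xi_k)\\
\text{subject to}\quad&\xi_0=Ex,\qquad\xi_{k+1}=A\xi_k+Bu_k,
\end{aligned}\tag{2}
$$
and applies $\kappa_\theta(x)=u_0$. Each $\ell_k$ is a strongly convex quadratic polynomial, with cross terms and linear terms allowed. The *weights* $\theta$ collect their coefficients.

The $\sigma_k$ are finite convex penalties that represent soft state constraints. They may be zero, and our results hold however they are prescribed. With the usual slack penalties, (2) is a QP. Hard constraints are treated in Appendix A. Policy optimization is problem (1) restricted to inputs of the form $u_t=\kappa_\theta(x_t)$.

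By Lemma 1(a), $\kappa_\theta(x)$ is continuous in $(x,\theta)$. Minimizing out $u_1,\dots,u_{N-1}$ shows that every such law has the form
$$\kappa(x)=\arg\min_{u\in\mathcal U}\ \tfrac12u^\top Ru+u^\top(Sx+r)+V(Fx+Bu),\qquad F=AE,\tag{3}$$
with $R\succ0$ and $V$ finite and convex. If $u=\kappa(x)$ is interior to $\mathcal U$, then
$$Ru+Sx+r+B^\top\lambda=0\quad\text{for some }\lambda\in\partial V(Fx+Bu).\tag{4}$$

Fix a compact set $\mathcal K\subset\mathbb R^n$ with nonempty interior. Let $\mathcal P$ be the set of continuous policies $\mathcal K\to\mathcal U$. Let $\mathcal P^\circ$ contain the *unsaturated* ones, which take values in the interior of $\mathcal U$. A bar over a set of maps denotes its uniform closure on $\mathcal K$.

Let $\mathcal M(A,B,E)$ be the set of laws $\kappa_\theta$ over all horizons and weights, and let $\mathcal M_p$ be its union over all models of order $p$. A set of laws is *uniformly universal* if it is dense in $\mathcal P$ in the uniform norm. It is *universal in mean* if it is dense in $\mathcal P$ in the $L^1(\mathcal K)$ norm.

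## 4. Nonlinearity from the Prediction Horizon

We hold the inputs $u_1,\dots,u_{N-1}$ very close to a corner of $\mathcal U$. They then barely move the predicted state, but each of their bounds contributes one squared ReLU to the cost-to-go.

**Lemma 3.** Let $A$ be invertible, let $\alpha:\mathbb R^n\to\mathbb R^m$ be affine, and let $W$ be a ridge sum on $\mathbb R^p$ with at most $m(N-1)$ terms. For every $\varepsilon>0$ there are weights $\theta$ with horizon $N$ such that, for all $x\in\mathcal K$, the input $u=\kappa_\theta(x)$ satisfies
$$u=\operatorname{sat}\big(\alpha(x)-B^\top\nabla W(Fx+Bu)+e(x)\big),\qquad\|e(x)\|\le\varepsilon.$$
If the coefficients of $\alpha$ and $W$ range over a compact set, $\theta$ can be chosen continuous in them.

*Proof.* Pad the affine functions defining $W$ with zeros and group them as $h=(H_1,\dots,H_{N-1})$, with $H_k:\mathbb R^p\to\mathbb R^m$. Then $W=\frac12\|h_+\|^2$. Define $\Lambda_1(y)=y$ and $\Lambda_{k+1}(y)=A\Lambda_k(y)+B\underline u$. Each $\Lambda_k$ is an affine bijection. For $\tau>0$, choose the strongly convex costs
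$$
\begin{aligned}
\ell_0(\xi,u)&=\tfrac1{2\tau}\|u-\alpha(E^\dagger\xi)\|^2+\tfrac12\|\xi\|^2,\\
\ell_k(\xi,u)&=\tfrac1{2\tau^3}\|u-\underline u+\tau H_k(\Lambda_k^{-1}\xi)\|^2+\tfrac12\|\xi\|^2,\qquad1\le k<N,\\
\ell_N(\xi)&=\tfrac12\|\xi\|^2.
\end{aligned}
$$
Multiply the objective of (2) by $\tau$, and let $V_\tau(y)$ be the resulting cost-to-go from $\xi_1=y$. We claim that $V_\tau=W+O(\tau)$ uniformly on compact sets.

For $k\ge1$, substitute $u_k=\underline u+\tau w_k$, where $0\le w_k\le(\overline u-\underline u)/\tau$. Induction gives
$$\Lambda_k^{-1}\xi_k=y+\tau\sum_{i=1}^{k-1}A^{-i}Bw_i.$$
The predicted states are bounded independently of $\tau$, so the terms $\frac\tau2\|\xi_k\|^2$ and $\tau\sigma_k(\xi_k)$ are $O(\tau)$. Hence $V_\tau=\frac12d_\tau^2+O(\tau)$, where
$$d_\tau(y)=\min_w\|w+h(y)+\tau Lw\|.$$
Here the minimum is over feasible $w$, and the matrix $L$ does not depend on $\tau$ or $y$.

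For small $\tau$, the choice $w=(-h)_+$ is feasible and gives $d_\tau\le\|h_+\|+\tau\|L\|\|h\|$. Conversely, comparison with $w=0$ shows that a minimizer satisfies $\|(I+\tau L)w\|\le2\|h\|$. Thus $\|w\|\le4\|h\|$ when $\tau\|L\|\le\frac12$. Since $w\ge0$ implies $\|w+h\|\ge\|h_+\|$, we obtain $d_\tau\ge\|h_+\|-4\tau\|L\|\|h\|$. This proves the claim.

The first input minimizes $\frac12\|u-\alpha(x)\|^2+V_\tau(Fx+Bu)$ over $\mathcal U$. Therefore
$$u=\operatorname{sat}(\alpha(x)-B^\top\lambda)\quad\text{for some }\lambda\in\partial V_\tau(Fx+Bu).\tag{5}$$
Lemma 1(b) with $s=\sqrt\tau$ gives $\lambda=\nabla W(Fx+Bu)+O(\sqrt\tau)$, so a small $\tau$ suffices. All estimates are uniform over compact sets of coefficients. One value of $\tau$ therefore serves such a set, and the weights are then continuous in the coefficients. ∎

Let $\Pi$ be the orthogonal projector onto $(\operatorname{range}B)^\perp$, and put $Z=\Pi F$. The vector $Zx$ is the part of the first predicted state that the input cannot alter. The next lemma shows that the horizon can implement any network of this vector.

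**Lemma 4.** Let $A$ be invertible and $\operatorname{rank}B=m$. Let
$$\nu(x)=\alpha(x)+\sum_{i=1}^qc_i(a_i^\top Zx+b_i)_+,\qquad q\le m(N-1).$$
For every $\varepsilon>0$ there are weights with horizon $N$ such that $\kappa_\theta=\operatorname{sat}(\nu+e)$ and $\|e\|\le\varepsilon$ on $\mathcal K$. They can be chosen continuously over any compact set of coefficients of $\nu$.

*Proof.* For $\eta>0$, let $W$ be the ridge sum with
$$h_i(y)=\eta^{-1/2}\big(a_i^\top\Pi y+b_i-\eta\,c_i^\top B^\dagger y\big).$$
Since $\Pi B=0$ and $B^\dagger B=I$, at $y=Fx+Bu$ we have
$$-B^\top\nabla W(y)=\sum_{i=1}^qc_i\big(a_i^\top Zx+b_i-\eta\,c_i^\top B^\dagger y\big)_+.$$
The right side equals $\nu(x)-\alpha(x)+O(\eta)$, uniformly on $\mathcal K\times\mathcal U$ and over compact sets of coefficients. Fix $\eta$ small and apply Lemma 3. ∎

## 5. Obstructions from the Prediction Model

All later stages see $(x,u_0)$ only through $\xi_1=Fx+Bu_0$. We now show what this bottleneck rules out. The proofs use only the form (3).

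Let $\mathcal G_p$ be the set of maps
$$\pi(x)=\alpha(x)+G^\top\nabla\Phi(x)+\Gamma\psi(x),\tag{6}$$
where $\alpha$ is affine, $G\in\mathbb R^{n\times m}$, $\Gamma\in\mathbb R^{m\times(p-n)}$, and $\Phi:\mathbb R^n\to\mathbb R$ and $\psi:\mathbb R^n\to\mathbb R^{p-n}$ are smooth. Thus there is one potential, plus one free scalar function for each extra model state. Equivalently, $\mathcal G_p$ consists of the maps
$$\pi(x)=\alpha(x)+B_0^\top\nabla\Psi(x,0),\qquad B_0\in\mathbb R^{p\times m},\quad\Psi\in C^\infty(\mathbb R^p).\tag{7}$$
To pass from (7) to (6), split the gradient into two blocks. For the converse, take $\Psi(x,z)=\Phi(x)+z^\top\psi(x)$ and $B_0^\top=[G^\top\ \Gamma]$.

**Lemma 5.** Every unsaturated law of the form (3) with order $p$ belongs to $\overline{\mathcal G_p}$.

*Proof.* By Lemma 1(a), a small uniform perturbation of the objective on $\mathcal K\times\mathcal U$ changes the law uniformly little and keeps it unsaturated. We may therefore mollify $V$ to make it smooth, and perturb $F$ to make it injective. Complete $F$ to an invertible matrix $\hat F=[F\ \ F_2]$, and set
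$$\hat S=[S\ \ 0],\qquad\hat G=\hat F^{-1}B,\qquad M=\hat G^\top\hat S^\top-R.$$
After adding a small multiple of the identity to $R$, we may also assume that $M$ is invertible.

For $\zeta\in\mathbb R^p$, define
$$\Psi(\zeta)=\min_{u\in\mathbb R^m}\ \tfrac12u^\top Ru+u^\top(\hat S\zeta+r)+V(\hat F\zeta+Bu).$$
By the implicit function theorem, the minimizer $\hat u(\zeta)$ and the value $\Psi$ are smooth. With $\lambda=\nabla V(\hat F\zeta+B\hat u)$, stationarity and differentiation give
$$B^\top\lambda=-R\hat u-\hat S\zeta-r,\qquad\nabla\Psi=\hat S^\top\hat u+\hat F^\top\lambda.$$
Since $\hat G^\top\hat F^\top=B^\top$, it follows that $\hat G^\top\nabla\Psi=M\hat u-\hat S\zeta-r$. The law is unsaturated, so $\kappa(x)=\hat u(x,0)$ on $\mathcal K$. Hence
$$\kappa(x)=M^{-1}\big(Sx+r+\hat G^\top\nabla\Psi(x,0)\big),$$
which has the form (7). ∎

Next we show that $\mathcal G_p$ is small when $p$ is small. Let $\mathcal H$ be the set of continuous maps $\pi:\mathcal K\to\mathbb R^m$ that satisfy
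$$\langle\Xi,D\pi\rangle=c\tag{8}$$
in the sense of distributions on $\operatorname{int}\mathcal K$, for some nonzero constant pair $(\Xi,c)$. For an integer $d\ge0$, define $\phi^d:\mathbb R^n\to\mathbb R^m$ by $\phi^d_i(x)=\sum_{l=1}^nx_l^{d+i+1}$.

**Lemma 6.** The set $\mathcal H$ is closed and nowhere dense in the uniform norm, and $\phi^0\notin\mathcal H$. If $p\le n+m-2$, then $\overline{\mathcal G_p}\subseteq\mathcal H$.

*Proof.* Along a uniformly convergent sequence in $\mathcal H$, normalize $(\Xi,c)$ to unit length and pass to a convergent subsequence. Equation (8) passes to the limit, so $\mathcal H$ is closed.

The entries of $D\phi^d$ are nonzero multiples of distinct monomials of degree greater than $d$. Thus $P+\tau\phi^d\notin\mathcal H$ whenever $\tau\ne0$ and $P$ is a polynomial map of degree at most $d$. Such maps are dense and include $\phi^0$.

Now let $p-n\le m-2$ and let $\pi$ be as in (6). Choose orthonormal $a_1,a_2\in\ker\Gamma^\top$ and put $v_i=Ga_i$. Then $a_i^\top\pi-v_i^\top\nabla\Phi$ is affine. By symmetry of $\nabla^2\Phi$, the function
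$$a_1^\top D\pi\,v_2-a_2^\top D\pi\,v_1$$
is constant. This is (8) with $\Xi=a_1v_2^\top-a_2v_1^\top$, which is nonzero unless $v_1=v_2=0$. In that case $a_1^\top\pi$ is affine, and $\Xi=a_1v^\top$ works for any $v\ne0$. ∎

In particular, when $p\le n+m-2$, the gain matrices of all unsaturated regions of an explicit MPC law lie in one affine hyperplane. To see this, let $\mathcal K$ consist of one small ball from each such region.

The last lemma gives obstructions that survive approximation in mean.

**Lemma 7.**

(a) Some $\pi\in\mathcal P^\circ$ is not an $L^1$ limit of laws (3) with $\operatorname{rank}B<m$, even if the model varies along the sequence.

(b) Fix $v\ne0$ and $w$. Some $\pi\in\mathcal P^\circ$ is not an $L^1$ limit of laws (3) with $Fv+Bw=0$.

*Proof.* Let $\Omega\subset\mathcal K$ be an open ball with center $x^c$, and let $u^c$ be the center of $\mathcal U$. If laws converge in $L^1$ to $\pi\in\mathcal P^\circ$, a subsequence converges almost everywhere. At almost every point, (4) then holds for all late terms of this subsequence.

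(a) Take a nonzero $w\in\ker B$. By (4), $w^\top(R\kappa(x)+Sx+r)=0$ at unsaturated points. Thus $a^\top\kappa(x)+b^\top x+c=0$ there, for some unit vector $(a,b,c)$. After passing to a further subsequence, we find that $\pi$ satisfies such a relation on $\Omega$. For small $\tau>0$, the policy $\pi=u^c+\tau\phi^0$ is unsaturated and satisfies no such relation.

(b) Suppose that $\kappa$ is unsaturated at $x$ and $x+tv$, where $t>0$. Put
$$\Delta=\kappa(x+tv)-\kappa(x)-tw.$$
The two arguments of $V$ differ by $B\Delta$. Monotonicity of $\partial V$ and (4) give
$$\Delta^\top R\Delta+t\,(Rw+Sv)^\top\Delta\le0.$$
Hence there is a unit vector $a$, independent of $x$ and $t$, with $a^\top\Delta\le0$. Indeed, we can normalize $Rw+Sv$ if it is nonzero, and otherwise $\Delta=0$.

Pass to a subsequence along which these unit vectors converge. By continuity of $\pi$, their limit $a$ satisfies
$$a^\top\big(\pi(x+tv)-\pi(x)-tw\big)\le0\quad\text{whenever }t>0\text{ and }x,\,x+tv\in\Omega.$$
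Now choose $2m$ distinct small numbers $t_i>0$. Prescribe $\pi(x^c)=u^c$, and let $\pi(x^c+t_iv)-u^c-t_iw$ run through small positive and negative multiples of the coordinate vectors. By Tietze's theorem, these values extend to some $\pi\in\mathcal P^\circ$. No unit vector $a$ satisfies the inequality for this policy. ∎

## 6. Main Results

### 6.1 Tuning the cost of a fixed model

**Theorem 1.** Let $A$ be invertible. The following are equivalent:

(a) $\mathcal M(A,B,E)$ is uniformly universal;

(b) $\mathcal M(A,B,E)$ is universal in mean;

(c) $\operatorname{rank}[AE\ \ B]=n+m$.

Under (c), horizon $N$ suffices to approximate $\operatorname{sat}\circ\,\nu$ to any uniform accuracy, for every network $\nu$ with at most $m(N-1)$ units. The implication (b)⇒(c) also holds for singular $A$.

*Proof.* Clearly (a) implies (b). If (c) fails, then $Fv+Bw=0$ for some $(v,w)\ne0$. Lemma 7(a) rules out (b) when $v=0$, and Lemma 7(b) does so when $v\ne0$.

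If (c) holds, then $B$ and $Z$ are injective. Every linear function of $x$ is then a linear function of $Zx$, so Lemma 4 applies to every network. Statement (a) follows from Lemma 2(a), because $\operatorname{sat}$ is nonexpansive and fixes $\mathcal U$. ∎

Condition (c) holds for almost every model of order $p\ge n+m$. It can also be enforced on an identified model without changing its predictions.

**Corollary 1.** Let $(A_0,B_0)$ be an $n$-state model with $A_0$ invertible and $\operatorname{rank}B_0=m$. Append $m$ constant states by setting
$$A=\begin{bmatrix}A_0&0\\0&I_m\end{bmatrix},\qquad B=\begin{bmatrix}B_0\\0\end{bmatrix},\qquad E=\begin{bmatrix}I_n\\B_0^\top A_0\end{bmatrix}.$$
Let $f$, $C$ and $\pi:\mathbb R^n\to\mathcal U$ be continuous, and let $\mathcal X_0$ be compact. For every $T$ and $\varepsilon>0$, there are a horizon and weights whose $T$-step closed-loop trajectory and cost are within $\varepsilon$ of those under $\pi$, simultaneously for all $x_0\in\mathcal X_0$.

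*Proof.* If $AEx+Bu=0$, then $A_0x=-B_0u$ and $B_0^\top B_0u=0$. Hence $u=0$ and $x=0$, so Theorem 1 applies. Let $\mathcal K$ be a ball containing all states reachable from $\mathcal X_0$ within $T$ steps, and take laws converging uniformly to $\pi$ on $\mathcal K$. Uniform continuity and induction on $t$ give uniform convergence of the trajectories, and hence of the costs. ∎

Stage-dependent weights can be avoided at the price of a larger model.

**Corollary 2.** Fix an $n$-state model with an invertible state matrix and any finite, convex, time-invariant stage cost. For horizon $N$, append a delay line that stores the $N$ predicted inputs. Varying only $N$ and a strongly convex quadratic terminal cost gives a uniformly universal class.

*Proof.* Apply Theorem 1, with $\sigma_k=0$, to any model that satisfies its hypotheses and condition (c). The target is then approximated by the first component of the minimizer over $\mathcal U^N$ of a jointly strongly convex quadratic $q(x,u_0,\dots,u_{N-1})$. The terminal state of the model with the delay line is a linear bijection of $(x,u_0,\dots,u_{N-1})$. We can therefore use $q/\tau$ as its terminal cost. After multiplication by $\tau$, all other terms are $O(\tau)$ on $\mathcal K\times\mathcal U^N$. Let $\tau\to0$ and apply Lemma 1(a). ∎

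### 6.2 Tuning the cost and the model

**Theorem 2.** For every $p\ge n$:

(a) $\overline{\mathcal M_p}\cap\mathcal P^\circ=\overline{\mathcal G_p}\cap\mathcal P^\circ$.

(b) $\mathcal M_p$ is uniformly universal if and only if $p\ge n+m-1$. Below this threshold, the set in (a) is nowhere dense in $\mathcal P^\circ$.

(c) $\mathcal M_p$ is universal in mean if and only if $p\ge m$.

The proof needs one more construction, which is a converse to Lemma 5.

**Lemma 8.** If $\pi\in\mathcal G_p$, then $\operatorname{sat}\circ\,\pi\in\overline{\mathcal M_p}$.

*Proof.* Write $\pi$ as in (7), and let $Ex=(x,0)$. By Lemma 2(b), there are an affine map $\alpha'$ and a ridge sum $W$ such that
$$\|\pi(x)-\alpha'(x)+B_0^\top\nabla W(Ex)\|\le\varepsilon\quad\text{on }\mathcal K.$$
Apply Lemma 3 to the model $(I,\eta B_0,E)$ and the ridge sum $W/\eta$. The resulting input satisfies
$$u=\operatorname{sat}\big(\alpha'(x)-B_0^\top\nabla W(Ex+\eta B_0u)+e(x)\big),\qquad\|e(x)\|\le\varepsilon.$$
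Since $\mathcal U$ is bounded and $\nabla W$ is Lipschitz, $\|u-\operatorname{sat}\pi(x)\|\le3\varepsilon$ on $\mathcal K$ for small $\eta>0$. ∎

**Proof of Theorem 2.** (a) Laws that converge uniformly to an element of $\mathcal P^\circ$ are eventually unsaturated, so Lemma 5 gives one inclusion. Lemma 8 and nonexpansiveness of $\operatorname{sat}$ give the other.

(b) If $p\le n+m-2$, the set in (a) lies in $\mathcal H$, which is nowhere dense by Lemma 6. Since $\mathcal P^\circ$ is open in the uniform norm, the set is nowhere dense in $\mathcal P^\circ$.

If $p\ge n+m-1$, every smooth $\pi$ has the form (6). Its first component is $\partial\Phi/\partial x_1$, where
$$\Phi(x)=\int_0^{x_1}\pi_1(s,x_2,\dots,x_n)\,ds,$$
and $\psi$ supplies the other $m-1$ components. Smooth maps are dense, so Lemma 8 gives universality.

(c) If $p<m$, every $B$ has rank less than $m$, and Lemma 7(a) applies.

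Let $p\ge m$, and fix $B_0$ of rank $m$, a policy $\pi\in\mathcal P$ and $\varepsilon>0$. Intersect $\mathcal K$ with slightly shrunken closed cubes of a fine grid, and discard empty intersections. This gives finitely many disjoint compact sets $Q_i$ that cover $\mathcal K$ up to measure $\varepsilon$, on each of which $\pi$ varies by at most $\varepsilon$.

Pick $x^i\in Q_i$ and $g_i\in\mathbb R^p$ with $B_0^\top g_i=\pi(x^i)$. Using cutoff functions, choose a smooth $\Psi$ that equals $g_i^\top\zeta$ near $Q_i\times\{0\}$. The map $\operatorname{sat}(B_0^\top\nabla\Psi(x,0))$ belongs to $\overline{\mathcal M_p}$ by Lemma 8. Its $L^1$ distance from $\pi$ is at most $\varepsilon(\operatorname{vol}\mathcal K+\operatorname{diam}\mathcal U)$. ∎

### 6.3 A single initial condition

Problem (1) requires the policy to be right at only $T$ states. For underactuated plants, this generically needs no extra model states.

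**Theorem 3.** Let $f$ be arbitrary, let $A$ be invertible, and let $\operatorname{rank}B=m$.

(a) Let $(x_t^*,u_t^*)$ be a trajectory of the plant, with inputs in $\mathcal U$, such that
$$AE(x_t^*-x_s^*)\notin\operatorname{range}B\qquad\text{for }0\le s<t<T.\tag{9}$$
For every $N\ge\lceil T/m\rceil+1$, some weights reproduce this trajectory exactly in closed loop. In particular, if a solution of (1) satisfies (9), the policy optimization problem has the same optimal value as (1).

(b) If $p=n>m$, $E=I$, and $x_0^*,\dots,x_{T-1}^*$ are distinct, then almost every $(A,B)$ satisfies all hypotheses of (a).

(c) Suppose that $f$ and the $\sigma_k$ are definable in a common o-minimal structure, and that $(N+1)\binom{p+m+2}{2}<mT$. Then the closed-loop input sequences attainable from $x_0$ with horizon $N$ form a set whose closure has measure zero in $\mathcal U^T$.

*Proof.* (a) By (9), the vectors $Zx_t^*$ are distinct. Choose $a$ such that the numbers $a^\top Zx_t^*$ are distinct. For $v=(v_0,\dots,v_{T-1})\in\mathbb R^{mT}$, piecewise affine interpolation in the scalar $a^\top Zx$ gives a network $\nu_v$ with $\nu_v(x_t^*)=v_t$. It has $T-1$ units, and its coefficients are continuous in $v$.

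Call an index $(t,i)$ *free* if $\underline u_i<u^*_{t,i}<\overline u_i$. Choose $\varepsilon\in(0,1)$ such that every free entry is more than $2\varepsilon$ from both bounds. Define a compact convex set $\mathcal B$ of vectors $v$ as follows. At free indices, require $|v_{t,i}-u^*_{t,i}|\le\varepsilon$. At the others, set $v_{t,i}=\overline u_i+1$ or $v_{t,i}=\underline u_i-1$, according to which bound is active.

Lemma 4 gives weights $\theta(v)$, continuous on $\mathcal B$, such that
$$\kappa_{\theta(v)}(x_t^*)=\operatorname{sat}(v_t+e_t),\qquad\|e_t\|\le\varepsilon.$$
At indices that are not free, this input already equals $u^*_{t,i}$. At free indices, the saturation is inactive. Consider the continuous map that leaves the other entries unchanged and replaces each free entry by
$$v_{t,i}-\kappa_{\theta(v)}(x_t^*)_i+u^*_{t,i}=u^*_{t,i}-e_{t,i}.$$
It sends $\mathcal B$ into itself, so it has a fixed point by Brouwer's theorem. At that point, $\kappa_{\theta(v)}(x_t^*)=u_t^*$ for all $t$. By induction, the closed loop follows the given trajectory. The last assertion follows because policy optimization is a restriction of (1).

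(b) For $d\ne0$ and $n>m$, the condition $\operatorname{rank}[Ad\ \ B]\le m$ defines a proper algebraic set of pairs $(A,B)$. So does $\det A=0$. A finite union of these sets has measure zero.

(c) The weights have at most $(N+1)\binom{p+m+2}{2}$ coordinates, and the closed-loop input sequence is a definable function of them. Definable images and closures do not increase dimension, and definable subsets of $\mathbb R^{mT}$ of dimension less than $mT$ are null (van den Dries, 1998). ∎

For fixed dimensions, the linear growth of the horizon in $T$ therefore cannot be improved in general.

## 7. Examples

**A plant that needs a larger model.** Let $n=m=2$ and $\mathcal X=\mathcal K=[-1,1]^2$. For $\gamma>0$, consider
$$x^+=u+\gamma\begin{bmatrix}x_1^2+x_2^2\\x_1^3+x_2^3\end{bmatrix}=u+\gamma\phi^0(x),\qquad\|u\|_\infty\le2\gamma+2.$$
The feedback $u=-\gamma\phi^0(x)$ sends all of $\mathcal X$ to the origin in one step. By Lemma 6, the number
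$$\rho=\inf_{\pi\in\mathcal H}\ \max_{x\in\mathcal X}\|\phi^0(x)-\pi(x)\|_\infty$$
is positive. It does not depend on $\gamma$.

Suppose that a law $\kappa\in\mathcal M_2$ keeps $\mathcal X$ invariant. Then $\|\kappa(x)\|_\infty\le2\gamma+1$, so $\kappa$ is unsaturated and lies in $\mathcal H$ by Lemmas 5 and 6. Since $\mathcal H$ is invariant under scalar multiplication,
$$1\ge\max_{x\in\mathcal X}\|\kappa(x)+\gamma\phi^0(x)\|_\infty\ge\gamma\rho.$$
Thus, **for $\gamma>1/\rho$, no choice of two-state model, horizon and weights keeps this plant in $\mathcal X$.**

By Theorem 2(b), a three-state model can make $\|x^+\|$ uniformly as small as desired. By Theorem 2(c), a two-state model can make its *average* over $\mathcal X$ as small as desired. A nearly perfect average cost can therefore coexist with a constraint violation that no further tuning removes.

**The quadcopter.** The example of Zuliani et al. (2025) has $n=12$, $m=4$ and $T=200$. Uniform universality needs 16 model states if the model is fixed, and 15 if it is tuned. For their single task, horizon 51 with stage-dependent weights attains the optimum of (1), provided their model and an optimal trajectory satisfy the hypotheses of Theorem 3(a). We have not checked these hypotheses on their data. The conclusion does not apply to their time-invariant weights with horizon 12.

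## 8. Conclusions and Future Work

We gave exact conditions under which linear MPC with quadratic costs is a universal policy class. The horizon plays the role of network width. The order of the model decides which policies can be reached at all, and no increase in the horizon overcomes this limit.

Our weights can be badly conditioned, and the later predicted inputs they produce are not a meaningful plan. It remains open what can be achieved with bounded condition numbers, and how to describe the full closure of $\mathcal M(A,B,E)$ for a fixed model below the threshold.

## Appendix A. Hard Constraints

**The obstructions persist.** Add hard polyhedral constraints on $\xi_1,\dots,\xi_N$ to (2), and suppose that the problem is feasible on $\mathcal K$. In terms of the input sequence, these constraints have a fixed matrix and a right-hand side that depends on $x$. By the bound of Hoffman (1952), the distance from a point of $\mathcal U^N$ to the feasible set is at most a constant times its $\ell_1$ constraint violation. The constant does not depend on $x$.

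The objective is Lipschitz in the inputs, uniformly on $\mathcal K\times\mathcal U^N$. A sufficiently large $\ell_1$ penalty therefore gives the same minimizer for all $x\in\mathcal K$. The law again has the form (3), so Section 5 and the impossibility result of Section 7 apply to it.

**Universality is compatible with a hard constraint on the first input.** Suppose that safety is enforced by requiring $u_0\in\mathcal U(x)$, where $\mathcal U(x)\subseteq\mathcal U$ is nonempty, closed and convex. For example, this constraint may keep the next state in a robust control invariant set. The cost-to-go in Lemma 3 is unchanged, and (5) holds with the projection onto $\mathcal U(x)$ in place of $\operatorname{sat}$. This projection is nonexpansive. Hence, if $A$ is invertible and condition (c) of Theorem 1 holds, cost tuning uniformly approximates every continuous policy with $\pi(x)\in\mathcal U(x)$ on $\mathcal K$, while every choice of weights respects the constraint.
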